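\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defini}[thm]{Definition}
\newtheorem{rema}{Remark}[section]

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\Z{{\mathbb Z}}
\def\cX{{\mathcal X}}
\def\cY{{\mathcal Y}}
\def\p{{\bf p}}
\def\q{{\bf q}}
\def\eps{\varepsilon}

\title{Minimal Joint Entropy and the Couplings\\ Realized by Finitary Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P$ be a coupling, other than a relabeling, of two distributions $\p,\q$ on finite alphabets. We determine when $P$ is the one-letter joint law of a {\it finitary code} from an i.i.d.\ $\p$ sequence to an i.i.d.\ $\q$ sequence. Such a code gives the two sequences the least possible joint entropy rate. It exists if and only if $H(\p)\ge H(\q)$ and some input letter is not identified with certainty by any output letter. A finitary {\it isomorphism} exists if and only if the entropies are equal and the second condition holds in both directions. In either case the code can be chosen causal. Its coding radius has an exponential tail if $H(\p)>H(\q)$, and tail $O(n^{-1/2})$ if $H(\p)=H(\q)$. The latter order is optimal when the informational variances differ. We also prove that, when $H(\p)\ge H(\q)$, every minimum-entropy coupling is realized in this way.
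\end{abstract}

\begin{center}
\begin{minipage}{14cm}
{\bf Keywords and phrases}: Minimum-entropy coupling, Order-preserving coupling, Finitary code, Bernoulli shift, Coding radius.

{\bf Mathematics Subject Classification (2020)}: 94A17, 37A35, 60E15, 60G10
\end{minipage}
\end{center}

\section{Introduction and statement of the results}

Shannon \cite{S} introduced entropy to measure the information produced by a source. By the theorems of Kolmogorov, Sinai and Ornstein \cite{O}, the same number decides when one sequence of independent letters can be rewritten as another. This paper asks how much control one can keep over the individual letters in such a rewriting.

Let $\p=(p(x))_{x\in\cX}$ and $\q=(q(y))_{y\in\cY}$ be strictly positive distributions on finite alphabets, and write $H(\p)=-\sum_x p(x)\log p(x)$, with natural logarithms. Let ${\mathcal C}(\p,\q)$ be the set of their couplings, viewed as matrices with row sums $\p$ and column sums $\q$. Every $P\in{\mathcal C}(\p,\q)$ satisfies
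\begin{equation}\label{lower}
H(P)\ge \max\{H(\p),H(\q)\}.
\end{equation}
A minimizer of $H$ on ${\mathcal C}(\p,\q)$ is called a {\it minimum-entropy coupling}; see \cite{CGV,C} for its approximation and its applications. Ma, Wang, Wu and Cai \cite{MWWC} asked which structure in a coupling makes the joint entropy minimal. They showed, by local exchanges of mass in square matrices, that every minimizer becomes {\it order-preserving}, that is, supported on $\{x\le y\}$, once its rows and columns are suitably permuted.

Equality in (\ref{lower}) requires one letter to be a function of the other, which most marginals do not allow. Sequences leave more room, since $Y_t$ can be a function of a whole sequence $X$ without being a function of $X_t$.

\begin{defini}\label{d1}
Let $X=(X_t)_{t\in\Z}$ be i.i.d.\ with law $\p$. A {\it code} is a measurable map $\varphi$, defined almost everywhere and commuting with the shift, such that $Y=\varphi(X)$ is i.i.d.\ with law $\q$.
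\begin{enumerate}
\item The code {\it realizes} $P$ if $(X_0,Y_0)$ has law $P$. It is {\it causal} if $Y_0$ is a function of $(X_t)_{t\le0}$.
\item Its {\it radius} $R$ is the least $r$ such that $Y_0$ is almost surely constant on the cylinder given by the observed word $X_{-r}\cdots X_r$. The code is {\it finitary} if $R<\infty$ almost surely.
\item A {\it finitary isomorphism} is a finitary code that has a finitary inverse.
\end{enumerate}
\end{defini}

Under a code, the pair $(X,Y)$ has entropy rate $H(\p)$, the least possible value. For sequences, the structural question therefore takes the following form: {\it which couplings are realized by finitary codes, and which by finitary isomorphisms?}

One line of earlier work leaves the joint law uncontrolled. Keane and Smorodinsky \cite{KS} constructed a finitary isomorphism whenever $H(\p)=H(\q)$, and del Junco \cite{dJ} made it causal. Gabor \cite{G} obtained an isomorphism whose radius, and that of its inverse, have all moments of order less than $1/2$. For $H(\p)>H(\q)$, Harvey, Holroyd, Peres and Romik \cite{HHPR} obtained a code whose radius has an exponential tail.

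Another line constrains the support of the joint law. For stochastically ordered marginals with $H(\p)>H(\q)$, Ball \cite{B} found an order-preserving finitary code when the output has two letters. Quas and Soo \cite{QS} treated general finite alphabets without the finitary property, and asked whether that property can be added. Soo \cite{So} obtained an order-preserving isomorphism for two letters.

The answer to our question involves one condition besides entropy.

\begin{defini}\label{d2}
Row $a$ of $P$ is {\it hidden} if $P(a,y)<q(y)$ for every $y$, so that no output letter identifies the input as $a$. Column $d$ is {\it hidden} if $P(x,d)<p(x)$ for every $x$. We call $P$ a {\it relabeling} if it is supported on the graph of a bijection.
\end{defini}

A relabeling is realized by an isomorphism of radius $0$. All other couplings are covered by our main result.

\begin{thm}\label{main}
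Suppose $P\in{\mathcal C}(\p,\q)$ is not a relabeling.
\begin{enumerate}
\item $P$ is realized by a finitary code if and only if $H(\p)\ge H(\q)$ and $P$ has a hidden row. In that case the code can be chosen causal and such that, for all $n\ge1$,
\begin{equation}\label{tail}
\P(R>n)\le\begin{cases} Ce^{-cn}&\text{if } H(\p)>H(\q),\\ Cn^{-1/2}&\text{if } H(\p)=H(\q),\end{cases}
\end{equation}
where $C,c>0$ depend on $P$.
\item $P$ is realized by a finitary isomorphism if and only if $H(\p)=H(\q)$ and $P$ has both a hidden row and a hidden column. In that case the isomorphism $\varphi$ can be chosen so that $\varphi$ is causal and the radii of both $\varphi$ and $\varphi^{-1}$ satisfy (\ref{tail}).
\end{enumerate}
\end{thm}

\begin{rema}\label{r1}
A gap between the entropies cannot replace the hidden row. For $0<\eps<1/2$, the order-preserving coupling
$$\begin{pmatrix}\eps&\frac12-\eps&0\\[1mm] 0&\frac12-\eps&\eps\end{pmatrix}$$
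is realized by no finitary code, although $H(\p)=\log2$ and $H(\q)\to0$ as $\eps\to0$. On the other hand, if $\p\ne\q$ live on the same alphabet, then every coupling with $P(x,x)=p(x)\wedge q(x)$ has a hidden row and a hidden column. So when $H(\p)\ge H(\q)$, a finitary code can change just the unavoidable fraction $\frac12\|\p-\q\|_1$ of the letters.
\end{rema}

\begin{rema}\label{r2}
Harvey and Peres \cite[Theorem 1]{HP} proved the following. If $H(\p)=H(\q)$ and the {\it informational variances} ${\rm Var}(\log p(X_0))$ and ${\rm Var}(\log q(Y_0))$ differ, then every finitary code has $\liminf_n n^{-1/2}\,\E[R\wedge n]>0$. For such marginals the second bound in (\ref{tail}) cannot be improved to $o(n^{-1/2})$, even if causality and the prescribed law are dropped. We claim no optimality when the variances agree. Also, an unbounded radius always satisfies $\P(R>n)\ge(\min_xp(x))^{2n+1}$, so only bounded codes can beat an exponential tail.

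For a causal code, $X_1,\dots,X_n$ determine all but an expected number $\E[R\wedge n]$ of the letters $Y_1,\dots,Y_n$. Under the codes of Theorem~\ref{main}, the first $n$ pairs therefore have joint entropy $nH(\p)+O(1)$ if $H(\p)>H(\q)$, and $nH(\p)+O(\sqrt n)$ if $H(\p)=H(\q)$.
\end{rema}

By Remark~\ref{r1}, the triangular shape found in \cite{MWWC} does not make a coupling realizable. Our second result shows that minimality of the entropy does.

\begin{thm}\label{second}
Suppose $H(\p)\ge H(\q)$.
\begin{enumerate}
\item Every minimum-entropy coupling of $\p,\q$ is realized by a causal finitary code satisfying (\ref{tail}).
\item If $\cX,\cY\subset{\mathbb R}$ and $\q$ stochastically dominates $\p$, then some causal finitary code satisfying (\ref{tail}) has $X_t\le Y_t$ for all $t$, almost surely.
\end{enumerate}
If $H(\p)=H(\q)$, both codes can be taken to be finitary isomorphisms whose inverses also satisfy (\ref{tail}).
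\end{thm}

Item 2 includes a positive answer to the question of Quas and Soo mentioned above.

Our codes read a letter, write a letter, and carry one real number forward in a reversible way. This device is not new. It is the principle of asymmetric numeral systems and bits-back coding \cite{D,TBB}, and it is close to the iterated joinings of \cite{dJ}. We recover the carried number by coupling from the past \cite{PW}. As in Meshalkin's code \cite{M}, the exponent $1/2$ comes from a walk that records the balance of information. In our setting that walk has dependent steps and the update maps are discontinuous. Section~2 deals with these two difficulties, and Section~3 builds suitable update maps from a hidden row. Sections~4 and~5 finish the proofs.

\section{Synchronization lemmas}

An {\it interval} will mean a nonempty bounded set $[\alpha,\beta)$. We write $|\cdot|$ for Lebesgue measure and for the length of a word. The positive constants $C,c$ may change from line to line.

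\begin{defini}
A {\it branch of type} $(x,y)$ is an increasing affine bijection $\{x\}\times I\to\{y\}\times I'$, where $I,I'$ are intervals with $p(x)|I|=q(y)|I'|$. This common value is its {\it mass}. A {\it partial transducer} is a finite family of branches with disjoint domains and disjoint ranges. Its {\it mass matrix} $Q$ records the total mass of each type. It is a {\it transducer} on an interval $\Omega$ if it defines a bijection $T:\cX\times\Omega\to\cY\times\Omega$, and then $Q/|\Omega|$ is its {\it law}.
\end{defini}

In this section $T$ is a transducer with law $P$, rescaled so that $\Omega=[0,1)$. Write $T(x,u)=(f_x(u),F_x(u))$. For a word $w=x_1\cdots x_n$ put $F_w=F_{x_n}\circ\cdots\circ F_{x_1}$ and $p(w)=\prod_i p(x_i)$, and let $F_w'$ be the right derivative.

The map $T$ carries $\p\times{\rm Leb}$ to $\q\times{\rm Leb}$. Hence there is a stationary process with
\begin{equation}\label{rec}
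(Y_t,U_{t+1})=T(X_t,U_t),\qquad t\in\Z,
\end{equation}
in which $U_t$ is uniform on $\Omega$, and $X_t,X_{t+1},\dots$ are i.i.d.\ with law $\p$ and independent of $U_t$ and of all earlier variables. By induction, $(Y_s,\dots,Y_{t-1},U_t)$ has law $\q^{t-s}\times{\rm Leb}$ for $s<t$. So $Y$ is i.i.d.\ with law $\q$, and $(X_0,Y_0)$ has law $P$. Moreover, the time reversal of (\ref{rec}) is the stationary process of the transducer $T^{-1}$. For $t\ge0$ put
\begin{equation}\label{walk}
S_t=\log F'_{X_0\cdots X_{t-1}}(U_0)=\sum_{s=0}^{t-1}\log p(X_s)-\sum_{s=0}^{t-1}\log q(Y_s).
\end{equation}
Each of the two sums has i.i.d.\ terms, although the sums depend on each other.

Let $R^*$ be the least $r\ge0$ such that $f_{X_0}\circ F_{X_{-r}\cdots X_{-1}}$ is constant on $\Omega$. If $R^*<\infty$ almost surely, then $Y$ is obtained from $X$ by a causal finitary code with $R\le R^*$. Our aim is to bound $R^*$.

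Call an interval {\it reachable} if it contains $F_w(\Omega)$ for some nonempty word $w$. We use two hypotheses.
\begin{itemize}
\item[(A)] There is an interval $K\subset\Omega$ all of whose subintervals are reachable.
\item[(B)] There is a word $w_+$ with $\log F'_{w_+}\ge2$ everywhere on $\Omega$.
\end{itemize}
Let $\Lambda$ be the set of $u\in\Omega$ such that $[u,u+\eps)$ is reachable for every $\eps>0$. Each $F_x$ is increasing and affine just to the right of any point, so
\begin{equation}\label{lam}
F_x(\Lambda)\subset\Lambda\ \text{ for all }x,\quad\text{and every interval meeting $\Lambda$ is reachable.}
\end{equation}

Let $\Delta$ be the finite set of endpoints of the branch domains. An interval is {\it cut} if its interior meets $\Delta$. On an uncut interval, every $f_x$ is constant and every $F_x$ is affine. We {\it track} an interval $J\subset\Omega$ by putting $J_0=J$ and $J_{t+1}=F_{X_t}(J_t)$, up to the first time $\tau_J\in[0,\infty]$ at which $J_t$ is cut. For $t\le\tau_J$ put $L_t=\log(|J_t|/|J|)$. The tracking depends only on $X_0,X_1,\dots$, and $\{\tau_J=t\}$ depends only on $X_0,\dots,X_{t-1}$. If $U_0\in J$, then $U_t\in J_t$ and $S_t=L_t$ for $t\le\tau_J$.

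\begin{lemma}\label{rounds}
Suppose $F_w(\Omega)\subset J$ for a nonempty word $w$. Then, for all $n\ge1$,
$$\P(R^*\ge n)\;\E[\tau_J\wedge n]\le 2|w|/p(w).$$
If $\P(\tau_J=\infty)>0$ and $\P(\tau_J=t)\le Ce^{-ct}$ for all finite $t$, then $R^*$ has an exponential tail.
\end{lemma}

\begin{proof}
Divide the times $t\ge0$ into rounds. A round begins by reading $|w|$ letters of $X$. If they do not spell $w$, it ends. If they do, it continues by tracking $J$ until the tracked interval is cut. The lengths of the rounds are independent copies of a variable $\zeta$, possibly infinite, with $\E[\zeta\wedge n]\ge p(w)\E[\tau_J\wedge n]$.

At each time $t$ at which an uncut interval is being tracked, $f_{X_t}\circ F_{X_0\cdots X_{t-1}}$ is constant. Let $N$ be the number of rounds begun before time $n$. By stationarity,
$$n\,\P(R^*\ge n)\le\sum_{t=0}^{n-1}\P(R^*>t)\le|w|\,\E N.$$
The lengths of these $N$ rounds, each truncated at $n$, sum to at most $2n$. Wald's identity gives $\E N\cdot\E[\zeta\wedge n]\le2n$, and the first claim follows.

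Under the further assumptions, $\E[e^{\theta\zeta};\zeta<\infty]<1$ for some $\theta>0$. The starting time $\Theta$ of the infinite round then has $\E e^{\theta\Theta}<\infty$. Finally, $\P(R^*>t)\le\P(\Theta+|w|>t)$.
\end{proof}

\begin{lemma}\label{strict}
If $H(\p)>H(\q)$ and {\rm(A)} holds, then $R^*$ has an exponential tail.
\end{lemma}

\begin{proof}
Put $\gamma=(H(\p)-H(\q))/2$. Hoeffding's inequality, applied to each sum in (\ref{walk}), gives $\P(S_t>-\gamma t)\le Ce^{-ct}$. Since $U_t$ is uniform,
\begin{equation}\label{near}
\P\big({\rm dist}(U_t,\Delta)\le e^{S_t}\big)\le Ce^{-ct}.
\end{equation}
For any interval $J\subset\Omega$, the event in (\ref{near}) contains $\{U_0\in J,\ \tau_J=t\}$. Hence $\P(\tau_J=t)\le Ce^{-ct}/|J|$.

By (\ref{near}) and the Borel--Cantelli lemma, $\inf_{t\ge0}e^{-S_t}{\rm dist}(U_t,\Delta)>0$ almost surely. An interval that contains $U_0$ and is shorter than this infimum is never cut. So some interval $J\subset K$ with rational endpoints has $\P(\tau_J=\infty)>0$. It is reachable by (A), and Lemma~\ref{rounds} applies.
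\end{proof}

When the entropies are equal there is no drift, and the probabilities in (\ref{near}) need not be summable. Instead, we show that suitable intervals grow on average before their tracking stops. Since $S$ gains only $O(\sqrt n)$ in $n$ steps, stops must then be rare. Define
$$\sigma_J=\tau_J\wedge\inf\{t\le\tau_J:L_t\ge1\},\qquad g_J=L_{\sigma_J}\ \text{ on }\{\sigma_J<\infty\}.$$
The key estimate says that an interval is unlikely to be cut while it is much shorter than it was at the start.

\begin{lemma}\label{loss}
Assume {\rm(B)}. There are $C,c>0$ such that, for every interval $J\subset\Omega$ and every integer $j\ge1$,
$$\P(\sigma_J<\infty,\ g_J\le-j)\le Ce^{-cj}.$$
\end{lemma}

\begin{proof}
Put $\ell=|w_+|$, and let $\nu$ be the number of times $t<\sigma_J$ with $L_t>-1$. If $w_+$ is read starting at such a time $t$, then $\sigma_J\le t+\ell$. Considering successive such times at least $\ell$ apart, we obtain
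\begin{equation}\label{visits}
\P(\nu>j\ell)\le(1-p(w_+))^j.
\end{equation}

For $0\le s<t$, let $A_{s,t}$ be the event that $U_s\in J$ and that the tracking of $J$ started at time $s$ has
$$\sigma_J=t-s,\qquad -j-1<g_J\le-j,\qquad \nu\le j\ell.$$
On this event the tracking stops because of a cut. The cut interval contains $U_t$, so ${\rm dist}(U_t,\Delta)\le|J|e^{-j}$.

For fixed $t$, at most $j\ell$ of the events $A_{s,t}$ occur. Indeed, let $s$ be the smallest index for which $A_{s,t}$ occurs, and let $s'$ be any such index. Both $S_t-S_s$ and $S_t-S_{s'}$ lie in $(-j-1,-j]$, so $S_{s'}-S_s>-1$. Thus $s'$ is among the times counted by $\nu$ in the tracking started at $s$. It follows that
$$\sum_{s=0}^{t-1}\P(A_{s,t})\le j\ell\;\P\big({\rm dist}(U_t,\Delta)\le|J|e^{-j}\big)\le2j\ell\,(\#\Delta)\,|J|e^{-j}.$$
By stationarity, and since $U_0$ is independent of $X_0,X_1,\dots$, the left side equals
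$$|J|\;\P(\sigma_J\le t,\ -j-1<g_J\le-j,\ \nu\le j\ell).$$
Cancel $|J|$, let $t\to\infty$ and add (\ref{visits}). This bounds $\P(\sigma_J<\infty,\ -j-1<g_J\le-j)$ by $Ce^{-cj}$, uniformly in $J$. Summing these bounds finishes the proof.
\end{proof}

Call $J$ {\it good} if either $\P(\tau_J=\infty)>0$, or $\tau_J<\infty$ almost surely and $\E g_J\ge1/2$. In the second case $g_J$ is integrable, by Lemma~\ref{loss} and because it is bounded above by a constant depending only on $\p,\q$.

\begin{lemma}\label{cover}
Assume {\rm(B)}. Then $\Omega$ is covered by finitely many good intervals.
\end{lemma}

\begin{proof}
Fix $z\in[0,1)$ and let $J=[z,z+\eps)$. For $t\le\tau_J$ we have $L_t=L_t^z$, where
$$L^z_t=\log F'_{X_0\cdots X_{t-1}}(z)$$
does not depend on $\eps$. For integers $j,n\ge1$, let $B_{j,n}$ be the event that for some $t>n$ we have $L^z_t>-j$ and $\max_{s\le t}L^z_s<1$. On $\bigcap_nB_{j,n}$, the process $L^z$ stays below $1$ and exceeds $-j$ infinitely often. This has probability zero: whenever $L^z_t>-j$, the next letters spell $j$ copies of $w_+$ with conditional probability $p(w_+)^j$, and they take $L^z$ above $1$. So $\P(B_{j,n})\to0$ as $n\to\infty$.

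There are finitely many words of length at most $n$. Hence, for all small $\eps$, we have $\tau_J>n$ whatever the letters are. Suppose that $\tau_J<\infty$ almost surely, since otherwise $J$ is good. Then $\{-j<g_J<1\}\subset B_{j,n}$, so
$$\E g_J\ge1-(j+1)\P(B_{j,n})-\E[\,1-g_J;\ g_J\le-j\,].$$
By Lemma~\ref{loss} we can choose $j$, independently of $J$, so that the last expectation is at most $1/4$. Then choose $n$ with $(j+1)\P(B_{j,n})\le1/4$. We conclude that $[z,z+\eps)$ is good for all small $\eps$.

The same argument, with the slopes just to the left of $z$, shows that $[z-\eps,z)$ is good for $z\in(0,1]$ and all small $\eps$. The lemma follows from the compactness of $[0,1]$.
\end{proof}

\begin{lemma}\label{sqrt}
Assume $H(\p)=H(\q)$, {\rm(A)} and {\rm(B)}. There are a finite family ${\mathcal J}$ of reachable intervals and $c>0$ such that $\max_{J\in{\mathcal J}}\E[\tau_J\wedge n]\ge c\sqrt n$ for all $n\ge1$.
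\end{lemma}

\begin{proof}
Let ${\mathcal J}$ consist of the intervals from Lemma~\ref{cover} that meet $\Lambda$. They cover $\Lambda$, and they are reachable by (\ref{lam}). If one of them has $\P(\tau_J=\infty)>0$, we are done. So assume $\E g_J\ge1/2$ for all $J\in{\mathcal J}$. In particular these intervals are uncut, and $1\le\sigma_J<\infty$ almost surely.

Let $\E'$ denote expectation given $U_0\in K$. Since $K\subset\Lambda$, under this conditioning $U_t\in\Lambda$ for all $t\ge0$. Put $t_0=0$. At time $t_i$, take the first interval $J\in{\mathcal J}$ containing $U_{t_i}$, track it from that time, and put $t_{i+1}=t_i+\sigma_J$. The letters read from time $t_i$ on are independent of the choice of $J$ and of the past. So the conditional mean of $S_{t_{i+1}}-S_{t_i}$ is at least $1/2$.

Let $N=\min\{i:t_i\ge n\}$, so that $N\le n$. The event $\{i<N\}$ is known at time $t_i$. Since $g_J$ is bounded above,
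$$\tfrac12\E'N\le\E'S_{t_N}\le C+\E'\max_{t<n}|S_t|\le C+|K|^{-1}\,\E\max_{t<n}|S_t|.$$
The two sums in (\ref{walk}) have the same mean. Centering them and applying Doob's inequality to each gives $\E\max_{t<n}|S_t|\le C\sqrt n$. Thus $\E'N\le C\sqrt n$. On the other hand,
$$n\le\E'\sum_{i<N}\big((t_{i+1}-t_i)\wedge n\big)\le\E'N\cdot\max_{J\in{\mathcal J}}\E[\tau_J\wedge n].$$
The two bounds prove the lemma.
\end{proof}

Since ${\mathcal J}$ is finite, Lemmas~\ref{rounds}, \ref{strict} and~\ref{sqrt} give the following synchronization theorem.

\begin{thm}\label{sync}
Let $T$ be a transducer with law $P$ that satisfies {\rm(A)}. Suppose that $H(\p)>H(\q)$, or that $H(\p)=H(\q)$ and {\rm(B)} holds. Then, in the process (\ref{rec}), $Y$ is obtained from $X$ by a causal finitary code that realizes $P$ and satisfies (\ref{tail}).
\end{thm}

\section{Construction of the transducer}

Call $(x,y)$ a {\it cell}, and write $x\sim y$, if $P(x,y)>0$. Call $P$ {\it deterministic} if every row has just one cell, and {\it flat} if $p(x)=q(y)$ for every cell.

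In this section $H(\p)\ge H(\q)$, the coupling $P$ is neither deterministic nor flat, and $a$ is a hidden row. We speak of the {\it two-sided case} if, in addition, $H(\p)=H(\q)$ and $P$ has a hidden column $d$. Outside that case, all requirements involving $d$ are omitted.

Because $a$ and $d$ are hidden, we can fix cells
\begin{equation}\label{avoid}
(\bar x(y),y)\ \text{ with }\bar x(y)\ne a\quad(y\in\cY),\qquad (x,\bar y(x))\ \text{ with }\bar y(x)\ne d\quad(x\in\cX).
\end{equation}
Put $b=\bar y(a)$, fix $x_0\ne a$, and put $y_0=\bar y(x_0)$. We have
$$\sum_{x,y}P(x,y)\log\frac{p(x)}{q(y)}=H(\q)-H(\p)\le0,$$
and $P$ is not flat. So there is a {\it contracting} cell $(x_-,y_-)$, with $\lambda:=p(x_-)/q(y_-)<1$. If the entropies are equal, there is also an {\it expanding} cell, with ratio greater than $1$. Finally, put
$$r_x=\sum_{y\sim x}q(y)\ge p(x),\qquad s_y=\sum_{x\sim y}p(x)\ge q(y).$$
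Then $r_a>p(a)$ since $a$ is hidden, and $s_y>q(y)$ for some $y$ since $P$ is not deterministic.

We use three ways of joining an interval $I$ to a new interval $I'$.
\begin{itemize}
\item A {\it step} through a cell $(x,y)$ is one branch from $\{x\}\times I$ onto $\{y\}\times I'$. Here $|I'|=|I|p(x)/q(y)$.
\item A {\it fold} at row $x$ divides $\{x\}\times I$ into pieces, one for each $y\sim x$, and maps the piece for $y$ onto $\{y\}\times I'$. Here $|I'|=|I|p(x)/r_x$.
\item A {\it fan} at column $y$ divides $\{y\}\times I'$ into pieces, one for each $x\sim y$, and maps $\{x\}\times I$ onto the piece for $x$. Here $|I'|=|I|s_y/q(y)$.
\end{itemize}
The slope of a branch of type $(x,y)$, divided by $|I'|/|I|$, is $1$ for a step, $r_x/q(y)\ge1$ for a fold, and $p(x)/s_y\le1$ for a fan. These inequalities are strict if the row or column concerned has at least two cells.

\begin{lemma}\label{core}
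There is a partial transducer $T_0$ whose branch types are cells and whose branches run between finitely many disjoint intervals, called nodes, such that the following hold for some union $V$ of nodes.
\begin{enumerate}
\item $F_a$ is defined on $V$, and $F_a(V)\subset V$. For some interval $I_0\subset V$, the set $\{b\}\times I_0$ is disjoint from the range of $T_0$.
\item Regard the branches as directed edges between nodes. No cycle through a node outside $V$ uses only branches of row $a$. In the two-sided case, no cycle uses only branches of column $d$.
\item Let $T$ be a transducer extending $T_0$ with $F_a^N(\Omega)\subset V$ for some $N$. Then $T$ satisfies {\rm(A)}, and it also satisfies {\rm(B)} if $H(\p)=H(\q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every interval introduced below is a new node, unless it is declared to be part of another one.

{\it The trap.} Start with an interval $V_0$ and make $m\ge1$ successive folds at $a$, producing $V_1,\dots,V_m$. Since $p(a)<r_a$, for large $m$ we can add a step through $(a,b)$ from $V_m$ onto part of the left half of $V_0$. Let $V=\bigcup_iV_i$, and let $I_0$ be the right half of $V_0$. Next, add steps through $(x_0,y_0)$ from $V_0,\dots,V_m$ onto adjacent intervals, which together form the right half of a new node $K_1$.

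{\it The expanding loop.} This part is built only when $H(\p)=H(\q)$. Starting from $K_1$, take a step through $(x_0,y_0)$, and then $k$ folds at a row with at least two cells. Take steps through an expanding cell until the length exceeds $|K_1|/2$, and then through the contracting cell until it lies in $(\lambda|K_1|/2,|K_1|/2]$. Declare the last interval to be part of the left half of $K_1$.

Each of these moves reads a single letter. The resulting word $v$ satisfies $F_v(K_1)\subset K_1$ and $F_v'\ge\lambda\theta^k/2$ on $K_1$, where $\theta>1$ does not depend on $k$. Choose $k$ so that $F'_v\ge e$ on $K_1$.

{\it The contracting loop.} From $K_1$ take a step through $(a,b)$, and then a step through a cell $(x_1,y_1)$ with $y_1\ne y_-$. Such a cell exists because $P$ has at least two columns. Call the interval reached $K$.

Starting from $K$, take a step through $(x_0,y_0)$, and then $k'$ fans at each column. The length reached tends to infinity with $k'$. So for large $k'$ we can continue with one or more steps through $(x_-,y_-)$ and end at an interval $\hat K$ with $|K|\le|\hat K|<|K|/\lambda$. Declare $K$ to be the initial part of the node $\hat K$.

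Choosing one input letter at each fan gives words $w_1,\dots,w_h$. Each $F_{w_i}$ is increasing and affine on $K$, and the intervals $F_{w_i}(K)$ partition $\hat K$. Column $b$ has at least two cells, so these intervals have length at most $\eta^{k'}|\hat K|$, with $\eta<1$ independent of $k'$. Choose $k'$ so that all the slopes are at most $1/2$.

{\it Items 1 and 2.} Two different moves leave the same node only at $V_i$ or $K_1$, and there they read the different letters $a$ and $x_0$. The moves entering $K_1$ land in disjoint parts of it. The two moves entering $\hat K$ write the different letters $y_1$ and $y_-$. So we have a partial transducer, and item 1 holds.

Its simple cycles run around the trap or around one of the loops. Each loop contains a step through $(x_0,y_0)$, which avoids both row $a$ and column $d$. The trap contains a step through $(a,b)$, which avoids column $d$. This proves item 2.

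{\it Item 3.} The word $w_0=a^Nx_0$ maps $\Omega$ into $K_1$. When the entropies are equal, $w_0$ followed by sufficiently many copies of $v$ gives (B).

The word $w_0ax_1$ maps $\Omega$ into $K$. Let $z_*$ be the common left endpoint of $K$ and $\hat K$. One of the contractions $F_{w_i}$ fixes $z_*$, and iterating it shows that $z_*\in\Lambda$.

Now let $z_0\in K$. Since the intervals $F_{w_i}(K)$ cover $K$, there are points $z_j\in K$ and indices $i_j$ with $F_{w_{i_j}}(z_j)=z_{j-1}$ for all $j\ge1$. Apply the words $w_{i_n},\dots,w_{i_1}$, in this order, to $z_*\le z_n$. By monotonicity the successive images lie in $[z_*,z_{n-1}],\dots,[z_*,z_0]$, and hence in $K$. The last image is within $2^{-n}|K|$ of $z_0$, and it belongs to $\Lambda$ by (\ref{lam}). So $\Lambda$ is dense in $K$, and (A) follows from (\ref{lam}).
\end{proof}

It remains to complete $T_0$ so that the law is exactly $P$ and a long run of $a$'s drives every state into the trap. We do both by attaching a long, thin tower.

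\begin{thm}\label{build}
Under the assumptions of this section, there is a transducer $T$ with law $P$ that satisfies {\rm(A)}, and also {\rm(B)} if $H(\p)=H(\q)$. In the two-sided case it can be chosen so that $T^{-1}$ satisfies {\rm(A)} and {\rm(B)} as well.
\end{thm}

\begin{proof}
Take $T_0$ from Lemma~\ref{core}. In the two-sided case, the transpose of $P$ also satisfies the assumptions of this section, with $a$ and $d$ exchanged. (If it were deterministic, equality of the entropies would make $P$ a relabeling.) In that case, apply Lemma~\ref{core} to the transpose as well, using new nodes, and add the inverses of the resulting branches. Denote the corresponding trap and free interval by $V'$ and $I_0'$.

Let $G$ be the union of all the nodes. Add new intervals $W_1,\dots,W_M$ of length $\delta$, where $M\ge2$, and lay all the intervals side by side to form $\Omega$. Fix $\delta$ so small that we can add a branch from $\{a\}\times W_M$ into $\{b\}\times I_0$ and, in the two-sided case, a branch from part of $\{\bar x(d)\}\times I_0'$ onto $\{d\}\times W_1$. Let $Q_0$ be the mass matrix of all the branches defined so far.

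Let $D_x$ be the set of $u\in G\cup W_M$ for which $(x,u)$ is not yet in the domain. Let $E_y$ be the set of $u\in G\cup W_1$ for which $(y,u)$ is not yet in the range. Define
$$Q_1(x,y)=p(x)|D_x|\,{\bf 1}_{\{y=\bar y(x)\}},\qquad Q_2(x,y)=q(y)|E_y|\,{\bf 1}_{\{x=\bar x(y)\}},$$
$$Q_3=(|G|+M\delta)P-Q_0-Q_1-Q_2.$$
The matrices $Q_0,Q_1,Q_2$ are supported on cells and do not depend on $M$. So we can fix $M$ with $Q_3\ge0$. The row sums of $Q_0+Q_1$ are $(|G|+\delta)\p$, and the column sums of $Q_0+Q_2$ are $(|G|+\delta)\q$. Hence
\begin{equation}\label{balance}
\frac{Q_2+Q_3}{M-1}\ \text{ has row sums }\delta\p,\qquad \frac{Q_1+Q_3}{M-1}\ \text{ has column sums }\delta\q.
\end{equation}

Divide each $D_x$ and each $E_y$ into $M-1$ finite unions of intervals $D_x^i$ and $E_y^i$ of equal length. Note that if $D,E$ are finite unions of intervals with $p(x)|D|=q(y)|E|$, then $\{x\}\times D$ can be mapped bijectively onto $\{y\}\times E$ by finitely many branches. For each $1\le i<M$, add branches
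\begin{itemize}
\item from all of $\bigcup_x\{x\}\times D^i_x$ into $\cY\times W_{i+1}$, with mass matrix $Q_1/(M-1)$;
\item from part of $\cX\times W_i$ onto $\bigcup_y\{y\}\times E^i_y$, with mass matrix $Q_2/(M-1)$;
\item from the rest of $\cX\times W_i$ onto the rest of $\cY\times W_{i+1}$, with mass matrix $Q_3/(M-1)$.
\end{itemize}
By (\ref{balance}), the masses fit exactly. We obtain a transducer $T$ with mass matrix $|\Omega|P$.

By (\ref{avoid}), row $a$ of $Q_2$ vanishes. Thus $F_a(W_i)\subset W_{i+1}$ for $i<M$, while $F_a(W_M\cup V)\subset V$. By item 2 of Lemma~\ref{core}, applied to both families of nodes in the two-sided case, an $F_a$-orbit leaves $G\setminus V$ within a bounded number of steps. It then lies in the tower or in $V$. So $F_a^N(\Omega)\subset V$ for some $N$, and item 3 applies to $T$.

In the two-sided case, column $d$ of $Q_1$ vanishes. Hence $T^{-1}$, on reading $d$, maps $W_{i+1}$ into $W_i$, and $W_1\cup V'$ into $V'$. By item 2, its orbits under the letter $d$ leave $G\setminus V'$ in bounded time. So item 3 applies to $T^{-1}$ as well.
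\end{proof}

\section{Proof of Theorem~\ref{main}}

For a flat coupling every branch has slope $1$, so a different construction is needed.

\begin{lemma}\label{flat}
If $P$ is flat and $\#\cX\ge2$, then $P$ is realized by a causal finitary isomorphism such that its radius and that of its inverse have exponential tails.
\end{lemma}

\begin{proof}
The matrix $P(x,y)/p(x)$ is doubly stochastic. By Birkhoff's theorem it is a mixture, with positive weights $c_k$, of finitely many bijections $\pi_k:\cX\to\cY$. Their graphs consist of cells, so each $\pi_k$ carries $\p$ to $\q$.

Declare $t$ to be an {\it end} if and only if
\begin{equation}\label{end}
X_t=X_{t-1}\quad\text{and}\quad t-1\text{ is not an end}.
\end{equation}
Runs of equal letters are almost surely finite, so this recursion has a unique solution: $t$ is an end when it occupies an even position in its run. After an end at $t$, the later ends depend only on $X_{t+1},X_{t+2},\dots$. Thus the ends form a stationary renewal process. Its gaps have an exponential tail, and they equal $2$ with probability $\beta=\sum_xp(x)^2\in(0,1)$.

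Let $e_1>e_2>\cdots$ be the ends strictly before $t$. The bits ${\bf 1}_{\{e_i-e_{i+1}=2\}}$ are i.i.d. Subdivide $[0,1)$ repeatedly in the ratio $\beta:(1-\beta)$, and let these bits select nested subintervals. They shrink to a uniformly distributed point. Let $k(t)$ be the index of the interval containing this point, in a fixed partition of $[0,1)$ into intervals of lengths $c_k$. Put $Y_t=\pi_{k(t)}(X_t)$. Since $k(t)$ is a function of $(X_s)_{s<t}$, the sequence $Y$ is i.i.d.\ with law $\q$, and $(X_t,Y_t)$ has law $P$.

If $t-1$ is not an end, then $k(t)=k(t-1)$, so $Y_t=Y_{t-1}$ exactly when $X_t=X_{t-1}$. Hence the ends also solve (\ref{end}) with $Y$ in place of $X$. So $k(t)$ can be computed from $Y$ by the same rule, and $X_t=\pi_{k(t)}^{-1}(Y_t)$.

The first $m$ bits determine $k(t)$ except with probability $O(\max\{\beta,1-\beta\}^m)$. Gaps and runs have exponential tails. So, for a large constant $C$, the last $Cm$ letters of either sequence determine these bits except with probability exponentially small in $m$. Both radii therefore have exponential tails.
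\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
{\it Necessity.} Let a finitary code realize $P$. A code cannot increase the entropy rate, so $H(\p)\ge H(\q)$. Suppose that no row is hidden. Then each $x$ has a column $y_x$ with $P(x,y_x)=q(y_x)$, so that $Y_t=y_x$ implies $X_t=x$ almost surely.

Fix any word $x_{-r}\cdots x_r$. Since $Y$ is i.i.d., the event $\{Y_t=y_{x_t}\text{ for }|t|\le r\}$ has positive probability. Up to a null set it lies in the cylinder $\{X_t=x_t\text{ for }|t|\le r\}$. So if $Y_0$ is almost surely constant on this cylinder, its value there is $y_{x_0}$. The code is finitary, and hence $Y_0=y_{X_0}$ almost surely. The map $x\mapsto y_x$ is injective, so $P$ is a relabeling, contrary to assumption.

For a finitary isomorphism, the same argument applies to the inverse, which realizes the transpose of $P$. This gives $H(\p)=H(\q)$ and a hidden column.

{\it Sufficiency in item 1.} A deterministic $P$ is realized by a code of radius $0$. A flat $P$ is covered by Lemma~\ref{flat}. In the remaining case, apply Theorems~\ref{build} and~\ref{sync}.

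{\it Sufficiency in item 2.} Here $P$ is not deterministic, since the entropies are equal and $P$ is not a relabeling. If $P$ is flat, use Lemma~\ref{flat}. Otherwise take the two-sided transducer of Theorem~\ref{build}. Apply Theorem~\ref{sync} to the process (\ref{rec}) and to its time reversal, which is the process of $T^{-1}$. We obtain finitary codes $\varphi,\tilde\varphi$ satisfying (\ref{tail}), with $\varphi$ causal, such that $Y=\varphi(X)$ and $X=\tilde\varphi(Y)$ almost surely. Hence $\tilde\varphi=\varphi^{-1}$.
\end{proof}

\section{Proof of Theorem~\ref{second}}

The next lemma uses a local exchange of mass, in the spirit of those in \cite{MWWC,MWWC2}.

\begin{lemma}\label{mec}
If $H(\p)\ge H(\q)$, then every minimum-entropy coupling $P$ of $\p,\q$ is a relabeling or has a hidden row.
\end{lemma}

\begin{proof}
Splitting an entry $s+t$ into entries $s$ and $t$ increases the entropy by
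$$\psi(s,t)=(s+t)\log(s+t)-s\log s-t\log t.$$
This function is positive and strictly increasing in each variable on $(0,\infty)^2$.

Suppose $P$ has no hidden row. For each $x$, choose a column $y_x$ whose only positive entry is $\mu_x=P(x,y_x)$. Consider a column $y$ with $m\ge2$ positive entries $a_1\ge\cdots\ge a_m$, lying in rows $x_1,\dots,x_m$. Put $t_j=a_{j+1}+\cdots+a_m$. We claim that
\begin{equation}\label{exch}
\mu_{x_j}>t_j,\qquad 1\le j<m.
\end{equation}

Suppose instead that $\mu:=\mu_{x_j}\le t_j$, and write $y'=y_{x_j}$. Move the mass $\mu$ from $(x_j,y')$ to $(x_j,y)$. This merges two entries and lowers the entropy by $\psi(a_j,\mu)$. To restore the column sums, move total mass $\mu$ from the cells $(x_k,y)$, $k>j$, to the empty positions $(x_k,y')$, emptying the cells one after another. At most one entry is split. Its moved part $s$ is at most $\mu$, and its remaining part $a_k-s$ is less than $a_j$. So the entropy rises by less than $\psi(a_j,\mu)$. This contradicts minimality and proves (\ref{exch}).

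Splitting each column total into its entries, one at a time, gives
$$H(P)-H(\q)=\sum_y\sum_{j<m}\psi(a_j,t_j),$$
where $m,a_j,t_j$ refer to column $y$. Merging the entries of each row into $\mu_x$, one at a time, gives
$$H(P)-H(\p)\ge\sum_x\sum_{y\ne y_x}\psi(P(x,y),\mu_x).$$
If some column has at least two cells, then (\ref{exch}) makes the second double sum strictly larger than the first. This gives $H(\p)<H(\q)$, a contradiction. So every column has one cell, and the input letter is a function of the output letter. Together with $H(\p)\ge H(\q)$, this forces $P$ to be a relabeling.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{second}]
Item 1 follows from Lemma~\ref{mec} and Theorem~\ref{main}. When the entropies are equal, apply the lemma also to the transpose, which is a minimum-entropy coupling of $\q,\p$.

For item 2, Strassen's theorem \cite{St} provides a coupling supported on $\{x\le y\}$. Among all such couplings choose $P$ with the most cells. Suppose it has no hidden row, and that some column $y$ has cells $(x,y)$ and $(x',y)$ with $x<x'$. Let $y'$ be a column whose only cell is $(x',y')$. Then $x<x'\le y'$. Moving a small mass from $(x,y)$ and $(x',y')$ to $(x,y')$ and $(x',y)$ preserves the marginals and the order, and creates a new cell. This is impossible, so every column has one cell. As in Lemma~\ref{mec}, $P$ is then a relabeling.

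Thus $P$ is a relabeling or has a hidden row. When $H(\p)=H(\q)$, we may exchange the alphabets and reverse the order, so $P$ is also a relabeling or has a hidden column. Theorem~\ref{main} now gives the required code, and $X_t\le Y_t$ almost surely because $(X_t,Y_t)$ has law $P$.
\end{proof}

\end{document}
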